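\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\widehat O}

\title{Solving the Graphical Traveling Salesman Problem with release dates
on integer paths in time almost linear in the path length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Graphical Traveling Salesman Problem with release dates (GTSP-rd), a
salesman makes successive trips from a depot to deliver goods that become
available over time. On a path with $n$ customers and the depot at an arbitrary
vertex, Clementino and de Freitas minimize the completion time in $O(n^2)$ and
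the distance traveled under a deadline in $O(n^2\log\log n)$. For integer data,
we solve both problems exactly in $O(n)+L\cdot 2^{O(\sqrt{\log L})}$ operations,
where $L$ is the total length of the path. The bound does not depend on the size
of the release dates or of the deadline. It is $n^{1+o(1)}$ for paths with unit
or bounded edge lengths, and it is truly subquadratic whenever $L\le n^{2-c}$
for a constant $c>0$. For arbitrary rational data, we obtain a
$(1+\eta)$-approximation of the completion time in $O(n)+\eta^{-3/2-o(1)}$
operations.
\end{abstract}

\section{Introduction}

The Traveling Salesman Problem asks for a shortest closed tour through a set of
cities. In its graphical version \cite{cfn}, the tour is a walk in a given graph
and may repeat vertices and edges. Release dates add a decision about timing.
The item of each customer reaches the depot at a known moment, so the salesman
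can either leave early and make more trips, or wait and carry more items at
once. This is the Graphical Traveling Salesman Problem with release dates
(GTSP-rd). Its two usual objectives are the completion time, GTSP-rd (time), and
the total distance under a deadline, GTSP-rd (distance).

Archetti, Feillet and Speranza \cite{afs} solved both versions on paths in
$O(n^3)$. Reyes, Erera and Savelsbergh \cite{res} gave $O(n^2)$ algorithms for a
depot at an extremity. Clementino and de Freitas \cite{cf} accelerated these
dynamic programs with queues and heaps. For the time and distance objectives,
respectively, their bounds are $O(n)$ and $O(n\log\log n)$ with the depot at an
extremity, and $O(n^2)$ and $O(n^2\log\log n)$ in the general case. In that case
they fill a table with one entry for each pair of customers on opposite sides of
the depot. This table can be quadratic even when all edges have length one.

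We show that the whole table is not needed. If the data are integers and the
path has total length $L$, a simple dominance rule leaves only
$L\cdot2^{O(\sqrt{\log L})}$ subproblems, whatever the release dates are. This
bound is the main contribution of the paper. It gives the following
deterministic algorithms, with the depot anywhere on the path.
\begin{itemize}
\item For integer data, both objectives are solved exactly in
$O(n)+L\cdot2^{O(\sqrt{\log L})}$ time (Theorems~\ref{th:time}
and~\ref{th:dist}). On unweighted paths this lowers the exponent of $n$ from $2$
to $1+o(1)$, which is optimal. The gain remains polynomial while the average
edge length is at most $n^{1-c}$, for a constant $c>0$. For $L\ge n^2$ the bound
does not improve on \cite{cf}.
\item For rational data of any size, GTSP-rd (time) is approximated within a
factor $1+\eta$ in $O(n)+\eta^{-3/2-o(1)}$ time (Theorem~\ref{th:fptas}).
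\end{itemize}

Section~\ref{sec:def} defines the problem, and Section~\ref{sec:paths} reviews
it on paths. Section~\ref{sec:states} introduces the dominance rule, and
Section~\ref{sec:count} counts the subproblems that survive it. The algorithms
are in Section~\ref{sec:alg}, and Section~\ref{sec:end} closes with open
questions.

\section{The Graphical Traveling Salesman Problem with release dates}
\label{sec:def}

We use the model of \cite{cf}. The input is a connected graph on $\{0\}\cup N$,
where $0$ is the \emph{depot} and $N=\{1,\dots,n\}$ is the set of
\emph{customers}. Every edge has a positive length, equal to its travel time,
and every customer $i$ has a release date $r_i\ge0$.

A \emph{route} is a closed walk from the depot, together with a set of visited
customers that it serves. It can be dispatched once all these customers have
been released and the preceding route has returned. A \emph{solution} is a
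sequence of routes, with their dispatch times, that serves every customer.
GTSP-rd (time) minimizes the return time of the last route. GTSP-rd (distance)
minimizes the sum of the route lengths among the solutions that finish by a
given deadline $D$.

Except in Section~\ref{sec:fptas}, edge lengths, release dates and $D$ are
integers. Arithmetic operations and comparisons have unit cost, and logarithms
are to base $2$.

\section{GTSP-rd on paths}\label{sec:paths}

From now on the graph is a path of total length $L$. The depot separates the
left customers $N_l$ from the right customers $N_r$, and $\tau_i$ is the
distance from the depot to $i$. A route that visits both sides can be split at
the depot. We therefore consider only round trips on one side, of length
$2\tau_i$ when $i$ is the farthest customer served. We may also assume that the
route lengths on each side strictly decrease: a route can be deleted if a later
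one on its side is at least as long, since the later one can take its customers.

Table~\ref{tab} compares the bounds. The time objective also appears in
scheduling, as makespan minimization on an unbounded batching machine with
release dates and two incompatible job families. For $f$ families, Yuan, Liu, Ng
and Cheng \cite{ylnc} gave an $O(n(n/f+1)^f)$ dynamic program and a
polynomial-time approximation scheme. They also gave an algorithm that is
pseudopolynomial when the number of distinct release dates is fixed.

\begin{table}[h]
\centering
\caption{Exact algorithms for the GTSP-rd on paths.}\label{tab}
\smallskip
\begin{tabular}{|l|l|c|c|}
\hline
\textbf{Paper}&\textbf{Path}&\textbf{time}&\textbf{distance}\\\hline
\cite{res}&Depot at extremity&$O(n^2)$&$O(n^2)$\\
\cite{cf}&Depot at extremity&$O(n)$&$O(n\log\log n)$\\\hline
\cite{afs}&General case&$O(n^3)$&$O(n^3)$\\
\cite{cf}&General case&$O(n^2)$&$O(n^2\log\log n)$\\
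This paper&General case, integer data&$O(n)+L^{1+o(1)}$&$O(n)+L^{1+o(1)}$\\\hline
\end{tabular}
\end{table}

\section{General case: states and dominance}\label{sec:states}

For each integer $t$, let
\[
P(t)=\max\bigl(\{1\}\cup\{2\tau_i: i\in N_l,\ r_i>t\}\bigr),\qquad
Q(t)=\max\bigl(\{1\}\cup\{2\tau_i: i\in N_r,\ r_i>t\}\bigr).
\]
Both functions are non-increasing. Every round trip has length at least $2$, so
the value $1$ only signals that no customer remains. Put $A=P(-1)$, $B=Q(-1)$
and $W=A+B$; then $3\le W\le 2L+1$. An integer $t$ is a \emph{drop time} if
$P(t)+Q(t)<P(t-1)+Q(t-1)$.

A \emph{state} is an integer triple $x=(t,a,b)$, whose coordinates we denote by
$t(x),a(x),b(x)$. It describes a salesman at the depot at time $t$ who still
owes a trip of length $a$ to the left and one of length $b$ to the right. We
call $(a,b)$ the \emph{backlog} of $x$; it plays the role of the index pair in
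the tables of \cite{afs,cf}. Backlogs are compared coordinatewise. Define
\[
h(x)=a+b,\qquad S(x)=t+a+b .
\]
There are three \emph{moves} from $(t,a,b)$:
\[
\text{wait: }(t+1,a,b),\qquad \text{left: }(t+a,P(t),b),\qquad
\text{right: }(t+b,a,Q(t)).
\]
They increase $S$ by $1$, $P(t)$ and $Q(t)$, respectively. We say that the left
move \emph{reads} $P(t)$ and the right move reads $Q(t)$.

Fix an integer starting time $t_0\ge0$. A state is \emph{reachable} if it is
obtained by moves from the initial state $(t_0,A,B)$. Reachable states satisfy
$a\ge P(t)$ and $b\ge Q(t)$, so moves never increase the backlog. Let $C(t_0)$
be the least completion time of a solution with no dispatch before $t_0$.

\begin{lemma}\label{lem:model}
$C(t_0)$ is the least $t$ for which $(t,1,1)$ is reachable.
\end{lemma}

\begin{proof}
Given moves that reach $(t,1,1)$, perform each left or right move of duration at
least $2$ as a round trip, and stay idle during the other moves. Assign
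$i\in N_l$ to the last left move of duration at least $2\tau_i$. This move reads
a value below $2\tau_i$, so $i$ has been released at its dispatch. The right
side is symmetric.

Conversely, take a solution. By dispatching as early as possible, we may assume
that its dispatch times are integers. We scan its routes and maintain a
reachable state $(t,a,b)$ such that $t$ is at most the current return time and,
if $a>1$, some unserved left customer has $2\tau_i=a$; likewise for $b$. For a
left route of length at least $a$, wait until its dispatch time and move left.
For a shorter left route, do nothing. Both actions preserve the invariant, and
right routes are treated in the same way. At the end, $a=b=1$.
\end{proof}

\begin{definition}
A state $x$ \emph{dominates} $y$ if $S(x)\le S(y)$, $a(x)\le a(y)$,
$b(x)\le b(y)$, and their backlogs differ. A reachable state is \emph{efficient}
if no reachable state dominates it. An efficient state is a \emph{key state} if
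its time is a drop time, or if it is the earliest reachable state with its
backlog.
\end{definition}

The rule compares $S$ and not $t$, so a state may be dominated by a later one.
The key states are the subproblems of our algorithm. If $y$ is efficient, so is
every earlier reachable state with its backlog.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For every reachable $z$ and integer $\sigma\ge S(z)$, some efficient
$x$ has $S(x)=\sigma$ and backlog at most that of $z$.
\item[(b)] If efficient states $x,y$ have comparable backlogs, then
$|a(x)-a(y)|+|b(x)-b(y)|\le|t(x)-t(y)|$. Distinct efficient states with equal
$t$, or with equal $S$, have incomparable backlogs.
\item[(c)] Every efficient $y$ with backlog other than $(A,B)$ is obtained from
an efficient state by one left or right move.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Among the reachable states with $S=\sigma$ and backlog at most that of $z$,
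take one that minimizes $h$. A state dominating it could wait until $S=\sigma$
and would have smaller $h$.

(b) If the backlog of $y$ is at most that of $x$ and differs from it, then
$S(y)>S(x)$, that is, $t(y)-t(x)>h(x)-h(y)$. Both claims follow.

(c) In a sequence of moves reaching $y$, consider the last one that changes the
backlog, say a left move from $z$. Then $a(y)=P(t(z))$, $b(y)=b(z)$ and
$\sigma:=S(y)-a(y)\ge S(z)$. Take $x$ as in (a), so that $t(x)\ge t(z)$. The
left move from $x$ gives a state $x'$ with backlog at most that of $y$ and with
$S(x')=\sigma+a(x')\le S(y)$. As $y$ is efficient, the backlogs are equal, and
hence $x'=y$.
\end{proof}

For each $y$ in Lemma~\ref{lem:basic}(c), fix one such state $x$ and one such
move. We call $x$ the \emph{parent} of $y$, and $y$ the \emph{left child} or
\emph{right child} of $x$. This defines a forest $F$ on the efficient states.
Its roots have backlog $(A,B)$, and each state has at most one child on each
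side. The forest is used only in the analysis. Every statement about it has a
mirror image, with left, $a$, $P$ and right, $b$, $Q$ exchanged, which we use
without further comment.

\begin{lemma}\label{lem:child}
Suppose that $x$ has a left child.
\begin{enumerate}
\item[(a)] If $z\ne x$ is reachable, $t(z)\ge t(x)$ and $b(z)\le b(x)$, then
\[
S(z)-S(x)>P(t(x))-P(t(z))\ge0 .
\]
\item[(b)] If $z$ is reachable, $t(z)\le t(x)$, $b(z)\le b(x)$, and the backlogs
of $z$ and $x$ differ, then $h(z)>h(x)$.
\item[(c)] If $y$ also has a left child, then
$|P(t(x))-P(t(y))|\le|t(x)-t(y)|$. The two left children are at distance at most
$2\|x-y\|$, where $\|\cdot\|$ is the maximum norm on triples $(t,a,b)$.
\end{enumerate}
Moreover, for each $t$, at most one state with time $t$ has two children.
\end{lemma}

\begin{proof}
(a) Otherwise the left move from $z$ gives a state whose $S$, $a$ and $b$ are at
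most those of the left child of $x$. That child is efficient, so $b(z)=b(x)$ and
$P(t(z))=P(t(x))$. Hence $S(z)\le S(x)$, and $t(z)\ge t(x)$ gives
$a(z)\le a(x)$. Since $x$ is efficient, $a(z)=a(x)$, and so $z=x$.

(b) Let $z$ wait until time $t(x)$ and apply (a).

(c) Assume $t(x)\le t(y)$. For the first claim, apply (a) to the state obtained
from $x$ by waiting until $t(y)$. The second follows from the formula for a left
move.

Finally, suppose that $x\ne y$ have equal times and two children each. Their
backlogs are incomparable, say $b(y)<b(x)$ and $a(x)<a(y)$. Then (b) gives
$h(y)>h(x)$, while its mirror image gives $h(x)>h(y)$.
\end{proof}

The next lemma shows that closeness in $t$ and $S$ is enough to control the
later values of $S$, even when the backlogs are far apart.

\begin{lemma}\label{lem:stable}
Let $u_0,\dots,u_k$ and $v_0,\dots,v_k$ be paths in $F$, going from parent to
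child, with the same sequence of sides. If $|t(u_0)-t(v_0)|\le M$ and
$|S(u_0)-S(v_0)|\le M$, then $|S(u_k)-S(v_k)|\le3^kM$.
\end{lemma}

\begin{proof}
Let $\sigma_i=S(u_i)-S(v_i)$, and let $\gamma_i=\sigma_{i+1}-\sigma_i$ be the
difference between the values read in move $i$. Let $M_i$ be the maximum of $M$,
$|\sigma_0|,\dots,|\sigma_i|$ and $|\gamma_0|,\dots,|\gamma_{i-1}|$. It suffices
to prove $|\gamma_i|\le2M_i$, since then $M_{i+1}\le3M_i$. For $i=0$ this
follows from Lemma~\ref{lem:child}(c). Let $i\ge1$, assume that move $i$ is
left, and write $\{x,y\}=\{u_i,v_i\}$ with $t(x)\le t(y)$.

Suppose that an earlier move was left. Then $|a(x)-a(y)|=|\gamma_j|\le M_i$ for
some $j<i$. If $b(y)\le b(x)$, Lemma~\ref{lem:child}(a) gives
$|\gamma_i|\le|\sigma_i|$. Otherwise Lemma~\ref{lem:child}(c) gives
\[
|\gamma_i|\le t(y)-t(x)\le S(y)-S(x)+a(x)-a(y)\le2M_i .
\]

Suppose instead that all earlier moves were right. Let $x^-,y^-$ be the parents
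of $x,y$, and put $\lambda=\max\{0,t(x^-)-t(y^-)\}$. If $i=1$, then
$\lambda\le M$. If $i\ge2$, then $t(x)\le t(y)$ gives
$\lambda\le|b(x^-)-b(y^-)|=|\gamma_{i-2}|$. From $y^-$, wait $\lambda$ units and
move right. The resulting state $z$ has $b(z)\le b(x)$, $t(z)\ge t(y)$ and
$S(z)\le S(y)+\lambda$. By Lemma~\ref{lem:child}(a),
\[
|\gamma_i|\le P(t(x))-P(t(z))\le S(z)-S(x)\le|\sigma_i|+\lambda\le2M_i .\qedhere
\]
\end{proof}

\section{General case: number of subproblems}\label{sec:count}

The idea of the count is as follows. If two efficient states have the same value
of $S$ and the same recent moves, then some pair of their ancestors must have
read very different values. Such an event either leaves many states of $F$
without children, or occurs near a single curve in the $(t,S)$-plane. Childless
states are scarce, because $F$ branches at most once per time unit. To remove
the dependence on the release dates, we show that only about $W$ time units
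matter.

We use the parameters
\[
\mu=\bigl\lceil\sqrt{\log W}\,\bigr\rceil,\qquad q=2^\mu,\qquad
\eps=\frac1{4q^2},\qquad m=2\mu+8 .
\]
Thus $m$ is even, $\eps\le1/16$, and
\begin{equation}\label{eq:par}
q^m\ge32q^4W=2W/\eps^2 .
\end{equation}
We write $\Oh(X)$ for a quantity bounded by $X\cdot2^{O(\mu)}$, with an absolute
constant in the exponent. In particular, $1/\eps$, $3^m$ and $\log W$ are
$\Oh(1)$.

\subsection{States with the same recent moves}

For $x\in F$, let $x_0=x$ and let $x_{k+1}$ be the parent of $x_k$, when it
exists. The \emph{word} of $x$ is the sequence of sides of the last $m$ moves on
the path from its root to $x$, or of all these moves if there are fewer than
$m$. There are fewer than $2^{m+1}$ words.

For two states $x,y\in F$, write
\[
(\theta_k,\alpha_k,\beta_k)=y_k-x_k,\qquad g_k=\|y_k-x_k\| .
\]
Their backlogs are incomparable exactly when $\alpha_0\beta_0<0$.

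\begin{definition}
States $x,y\in F$ are \emph{crossed} if $\alpha_0\beta_0<0$ and
$|\theta_0|\le2\max\{|\alpha_0|,|\beta_0|\}$. Distinct states $x,y$ form a
\emph{left-steep pair} if both have left children and
$|P(t(x))-P(t(y))|\ge\eps\|x-y\|$. Right-steep pairs are defined symmetrically.
When $x,y$ have the same last $k\ge1$ moves, \emph{level $k$ is steep} if
$x_k,y_k$ form a steep pair on the side of the move from $x_k$ to $x_{k-1}$.
\end{definition}

\begin{lemma}\label{lem:back}
Let $x,y\in F$ have incomparable backlogs and the same last move.
\begin{enumerate}
\item[(a)] $\alpha_1$ has the sign of $\alpha_0$, and $\beta_1$ has the sign of
$\beta_0$. More precisely, if the move is right and $\beta_0<0<\alpha_0$, then
$\theta_1>0$, $\alpha_1=\alpha_0$ and $\beta_1<-\alpha_0$.
\item[(b)] If $x,y$ have the same last two moves, one on each side, then
$x_2,y_2$ are crossed.
\item[(c)] If $x,y$ are crossed, have the same last two moves, and levels $1$
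and $2$ are not steep, then $x_2,y_2$ are crossed and $g_2\ge q^2g_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, let the last move be right and let $\beta_0<0<\alpha_0$.

(a) A right move preserves $a$, so $\alpha_1=\alpha_0$. Since $Q$ is
non-increasing, $\beta_0<0$ implies $\theta_1>0$. Thus $x_1$ is earlier than
$y_1$ and has smaller $a$. As $y_1$ has a right child,
Lemma~\ref{lem:child}(b) gives $h(x_1)>h(y_1)$, that is, $\beta_1<-\alpha_1$.

(b) The preceding move is left. Hence $\beta_2=\beta_1<0$, and $\alpha_1>0$
implies $\theta_2<0$. Finally, $\alpha_2=\theta_1-\theta_2>|\theta_2|$.

(c) By Lemma~\ref{lem:child}(c), $|\beta_0|<\eps g_1\le2\eps g_2$. If the
preceding move is left, then $\alpha_0=\alpha_1<\eps g_2$. If it is right, then
$\alpha_0<|\beta_1|<\eps g_2$. Since $x,y$ are crossed, in both cases
$g_0\le4\eps g_2=g_2/q^2$.

By (b), it remains to show that $x_2,y_2$ are crossed when both moves are right.
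Their backlogs are incomparable by (a). From
$\theta_0=\theta_2+\beta_2+\beta_1$ we get
$|\theta_2+\beta_2|\le5\eps g_2<g_2/2$. If they were not crossed, we would have
$g_2=|\theta_2|>2|\beta_2|$, and hence $|\theta_2+\beta_2|>g_2/2$.
\end{proof}

Call a real interval $[s,s']$ with integer endpoints $s<s'$ \emph{heavy} if
$P+Q$ decreases by at least $\eps(s'-s)$ from $s$ to $s'$. There are finitely
many heavy intervals. The connected components of their union are the
\emph{zones}, and $|J|\ge1$ denotes the length of a zone $J$. The next proof is
the usual covering argument for the Hardy--Littlewood maximal inequality on the
line.

\begin{lemma}\label{lem:zones}
The zones have total length at most $2W/\eps$. Every drop time lies in a zone.
The two times of a steep pair $x,y$ lie in one zone, of length at least
$\|x-y\|$.
\end{lemma}

\begin{proof}
Take a minimal family of heavy intervals that covers the zones. It covers each
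point at most twice, and $P+Q$ decreases by at most $W$ in total. This proves
the first claim. For a drop time $t$, the interval $[t-1,t]$ is heavy. For a
steep pair, the interval of length $\|x-y\|$ that starts at the earlier time
contains the later time and is heavy.
\end{proof}

Let $\zeta(x)$ be the length of the zone containing $t(x)$, or $0$ if there is
none. Define
\[
R(x)=\eps^{-1}\max_{k\ge0}q^{-k}\zeta(x_k),
\]
where $k$ ranges over the indices for which $x_k$ exists. Call $x\in F$
\emph{active} if $R(x)\ge1$. Every state of $F$ whose time is in a zone is
active.

\begin{lemma}\label{lem:word}
Let $x,y\in F$ have the same word. If they are crossed, then the word has length
$m$, some level $k\le m$ is steep, $g_0\le R(x)$, and both $x$ and its parent
are active. Whether or not they are crossed,
\[
\|x-y\|\le\max\{|t(x)-t(y)|,\,R(x)\}.
\]
\end{lemma}

\begin{proof}
Suppose that $x,y$ are crossed. If the word were shorter than $m$, repeated use
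of Lemma~\ref{lem:back}(a) would give two roots with incomparable backlogs,
which is impossible. If none of the levels $1,\dots,m$ were steep,
Lemma~\ref{lem:back}(c) would make $x_m,y_m$ crossed with $g_m\ge q^m>2W$. But
crossed states are at distance at most $2W$.

Let $k$ be the first steep level, and let $j$ be the even number in
$\{k-2,k-1\}$. Lemma~\ref{lem:back}(c) gives $g_j\ge q^jg_0$, and
Lemma~\ref{lem:child}(c) gives $g_j\le4g_k$. By Lemma~\ref{lem:zones},
\[
\zeta(x_k)\ge g_k\ge q^{k-2}g_0/4=\eps q^kg_0 .
\]
Therefore $R(x)\ge g_0\ge1$ and $R(x_1)\ge qg_0\ge1$.

If $x,y$ are not crossed, then $g_0=|\theta_0|$. This follows from
Lemma~\ref{lem:basic}(b) when their backlogs are comparable, and from the
definition otherwise.
\end{proof}

\subsection{Counting the active states}

\begin{lemma}\label{lem:values}
Each of $t$ and $S$ takes $\Oh(W)$ values on the active states.
\end{lemma}

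\begin{proof}
For an active $x$, choose $k$ attaining the maximum in $R(x)$, and let $J$ be
the zone containing $t(x_k)$. Then $q^k\le|J|/\eps\le2W/\eps^2$, so $k\le m$ by
\eqref{eq:par}. The choice of $k$ also gives $R(x_k)=|J|/\eps$.

Group the active states by $J$, by the word of $x_k$, and by the sequence of
sides from $x_k$ to $x$. Each zone has at most $4^{m+1}$ groups. For $x,y$ in
one group, Lemma~\ref{lem:word} gives $\|x_k-y_k\|\le|J|/\eps$, and then
Lemma~\ref{lem:child}(c) gives $\|x-y\|\le2^m|J|/\eps$. So $t$ and $S$ take
$\Oh(|J|)$ values on the group. Summing over the zones and using
Lemma~\ref{lem:zones} completes the proof.
\end{proof}

Call a state of $F$ \emph{dead} if it has no child and its time is in a zone.

\begin{lemma}\label{lem:dead}
There are $\Oh(W)$ dead states.
\end{lemma}

\begin{proof}
Let $F'$ be the subforest induced by the active states, which is finite by
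Lemma~\ref{lem:values}. Two distinct states with equal times are crossed, by
Lemma~\ref{lem:basic}(b). If they also have the same word, they have active
parents, by Lemma~\ref{lem:word}. So $F'$ has at most one root for each time and
word, and thus $\Oh(W)$ roots. By Lemmas~\ref{lem:child} and~\ref{lem:values},
it has $\Oh(W)$ states with two children. The number of leaves of $F'$ is the
sum of these two numbers, and every dead state is a leaf of $F'$.
\end{proof}

The \emph{scale} of a steep pair $e,f$ is the power of two $V\ge1$ with
$V/2<\|e-f\|\le V$. By Lemma~\ref{lem:zones}, $V\le4W/\eps$, so there are
$\Oh(1)$ scales. Divide the $(t,S)$-plane into the \emph{$V$-squares}
$[iV,(i+1)V)\times[jV,(j+1)V)$. The squares with a common $i$ form a
\emph{column}. A steep pair of scale $V$ \emph{occupies} the $V$-square that
contains $(t(e),S(e))$, where $e$ is its earlier state.

\begin{lemma}\label{lem:squares}
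The steep pairs of scale $V$ occupy $\Oh(W/V)$ squares.
\end{lemma}

\begin{proof}
By symmetry, it suffices to consider left-steep pairs $e,f$ with $t(e)<t(f)$.
Put $\Delta=P(t(e))-P(t(f))$, so that $\Delta>\eps V/2$.

Starting from $z^0=e$, use Lemma~\ref{lem:basic}(a) to choose efficient states
$z^1,z^2,\dots$ with $S(z^i)=S(e)+i$ and non-increasing backlogs. Their times
strictly increase. Let $\ell$ be the first index with $t(z^\ell)\ge t(f)$. For
$i<\ell$, the time of $z^i$ is in a zone, and
\begin{equation}\label{eq:near}
i+\bigl(h(e)-h(z^i)\bigr)=t(z^i)-t(e)<V,
\end{equation}
where both terms on the left are non-negative.

Let $\varphi_i=S(z^i)+P(t(z^i))$. If $z^i$ has a left child, then
$\varphi_j>\varphi_i$ for all $j>i$, by Lemma~\ref{lem:child}(a). This applies
in particular to $i=0$. So the indices $i<\ell$ for which $z^i$ has a left child
give distinct integers in $[\varphi_0,\varphi_\ell)$. Since
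$\varphi_\ell-\varphi_0\le\ell-\Delta$, at least $\Delta$ of the states
$z^0,\dots,z^{\ell-1}$ have no left child. We distinguish two types of pairs.

\smallskip
\emph{Type 1: none of $z^0,\dots,z^{\ell-1}$ has a right child.} Then more than
$\eps V/2$ of these states are dead. By \eqref{eq:near}, a given dead state
arises in this way from at most four squares. By Lemma~\ref{lem:dead}, the pairs
of this type occupy $\Oh(W/V)$ squares.

\smallskip
\emph{Type 2: some $z=z^i$ with $i<\ell$ has a right child.} We claim that
\begin{equation}\label{eq:flat}
h(w)\ge h(e)-V\quad\text{for every reachable $w$ with }t(w)\le t(e)+V .
\end{equation}
By waiting, we may assume $t(w)=t(e)+V$. The claim is then equivalent to
$S(w)\ge S(e)$. If $b(w)\le b(e)$, it follows from Lemma~\ref{lem:child}(a)
applied to $e$. If $a(w)\le a(z)$, the mirror image applied to $z$ gives
$S(w)\ge S(z)\ge S(e)$. In the remaining case, \eqref{eq:near} gives
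$h(w)>a(z)+b(e)\ge h(z)>h(e)-V$.

Let $e,e'$ be the earlier states of two pairs of type 2 in one column. Applying
\eqref{eq:flat} in both directions gives $|h(e)-h(e')|\le V$, and so
$|S(e)-S(e')|\le2V$. Hence these pairs occupy at most three squares per column.
Each occupied column meets a zone $J$ with $|J|>V/2$, and such a zone meets at
most $|J|/V+2\le5|J|/V$ columns. By Lemma~\ref{lem:zones}, there are $\Oh(W/V)$
occupied columns.
\end{proof}

\begin{lemma}\label{lem:active}
There are $\Oh(W)$ active states.
\end{lemma}

\begin{proof}
Partition the active states into \emph{classes} according to $S$ and the word.
By Lemma~\ref{lem:values}, there are $\Oh(W)$ classes. Any two states of a class
are crossed, since their backlogs are incomparable and
$\theta_0=-\alpha_0-\beta_0$. Sort each class by increasing $a$, and call
consecutive states \emph{neighbors}. It suffices to count the pairs of
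neighbors.

For each pair of neighbors, choose a steep level $k\le m$ by
Lemma~\ref{lem:word}. Label the pair with its word, with $k$, with the scale $V$
of the steep pair of ancestors, and with the square that these ancestors occupy.
We bound the number of pairs of neighbors with a given label.

By Lemma~\ref{lem:stable}, applied to the ancestors that lie in the square, the
values of $S$ of these pairs differ by at most $3^mV$. They therefore belong to
at most $3^mV+1$ classes.

Fix one such class. For each of its states $x$, consider the value read in the
move from $x_k$ to $x_{k-1}$. This value is $a(x_{k-1})$ throughout the class,
or $b(x_{k-1})$ throughout the class. By Lemma~\ref{lem:back}(a), it is strictly
monotone along the sorted class. So the intervals between the values of
neighbors have disjoint interiors. For a pair with the given label, the interval
is longer than $\eps V/2$. The $k$-th ancestors of all these pairs have times in
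one interval of length $2V$. By Lemma~\ref{lem:child}(c), the values they read
also lie in one interval of length $2V$. Thus the class has at most $4/\eps$
pairs with the given label.

Each label of scale $V$ is therefore used $\Oh(V)$ times. By
Lemma~\ref{lem:squares}, there are $\Oh(W/V)$ labels of that scale. Summing over
the $\Oh(1)$ scales proves the lemma.
\end{proof}

\subsection{Counting the key states}

\begin{lemma}\label{lem:backlogs}
The efficient states have $\Oh(W)$ distinct backlogs.
\end{lemma}

\begin{proof}
Choose one efficient representative of each backlog. A root or a child of a root
has $a=A$ or $b=B$, which accounts for at most $W$ backlogs. For every other
representative $x$, define
\[
\kappa(x)=
\begin{cases}
h(x)&\text{if its last two moves are on different sides},\\
h(x_1)+b(x)&\text{if both are right},\\
h(x_1)+a(x)&\text{if both are left}.
\end{cases}
\]
Then $1\le\kappa(x)\le2W$. We claim that distinct representatives $x,y$ with the
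same last two moves and the same $\kappa$ have crossed grandparents.

If the moves are on different sides, then $h(x)=h(y)$. The backlogs are thus
incomparable, and Lemma~\ref{lem:back}(b) applies. Otherwise we may assume that
both moves are right and that $\theta_1\ge0$. Then $\beta_0\le0$, and
$\kappa(x)=\kappa(y)$ gives $\alpha_1+\beta_1=-\beta_0\ge0$. The backlogs of
$x_1,y_1$ differ, for otherwise $\alpha_0=\beta_0=0$. If $\alpha_1\ge0$,
Lemma~\ref{lem:child}(b) applied to $y_1$ would give $h(x_1)>h(y_1)$, a
contradiction. So $\alpha_1<0<\beta_1$. It follows that $\alpha_2=\alpha_1<0$,
$\theta_2<0$ and $\beta_2=\theta_1-\theta_2\ge|\theta_2|$, which proves the
claim.

By the claim and Lemma~\ref{lem:word}, a representative whose grandparent is not
active is determined by $\kappa$, its last two moves and the word of its
grandparent. There are $\Oh(W)$ such representatives. The others are
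grandchildren of active states, and their number is $\Oh(W)$ by
Lemma~\ref{lem:active}.
\end{proof}

\begin{theorem}\label{th:count}
For every path of length $L$ with integer data, and every integer $t_0\ge0$,
there are at most $L\cdot2^{O(\sqrt{\log L})}$ key states.
\end{theorem}

\begin{proof}
The key states at drop times are active, by Lemma~\ref{lem:zones}. The other key
states have distinct backlogs. Apply Lemmas~\ref{lem:active}
and~\ref{lem:backlogs}, together with $W\le2L+1$.
\end{proof}

\section{Proposed solutions}\label{sec:alg}

\subsection{Solution $O(n)+L^{1+o(1)}$ for GTSP-rd (time)}

Algorithm~\ref{alg} enumerates the key states in lexicographic order of
$(S,a,b)$. It follows the standard label-setting scheme for multicriteria
shortest paths \cite{martins}. The \emph{successors} of a state are the results
of its left move, of its right move, and of waiting until the next strictly
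later drop time, if there is one. Each successor has a larger value of $S$.

\begin{algorithm}[h]
\DontPrintSemicolon
\KwIn{the functions $P,Q$ and a starting time $t_0$.}
\KwOut{$C(t_0)$.}
$H\gets$ a min-heap ordered by $(S,a,b)$, containing $(t_0,A,B)$\;
$X[a]\gets\infty$ for $a=1,\dots,A$\;
\While{$H$ is not empty}{
  remove the minimum state $(t,a,b)$ and all its copies from $H$\;
  \If{$X[a]\ge b$ \textbf{and} $X[a']>b$ for all $a'<a$}{
    \If{$X[a]>b$ \textbf{or} $t$ is a drop time}{
      $X[a]\gets b$\tcp*{the state is accepted}
      \lIf{$a=b=1$}{\Return $t$}
      insert the successors of $(t,a,b)$ into $H$\;
    }
  }
}
\caption{GTSP-rd (time) on a path with integer data}\label{alg}
\end{algorithm}

\begin{lemma}\label{lem:succ}
Every key state $y$ other than the initial state is a successor of a key state.
\end{lemma}

\begin{proof}
If $y$ is not the earliest reachable state with its backlog, then $t(y)$ is a
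drop time. In this case $y$ is obtained by waiting from the preceding key state
with that backlog.

Otherwise its backlog is not $(A,B)$, so $y$ has a parent $x$. Let $x'$ be the
latest key state that has the backlog of $x$ and satisfies $t(x')\le t(x)$.
There is no drop time in $(t(x'),t(x)]$. Hence the move that leads from $x$ to
$y$, when made from $x'$, gives the backlog of $y$ at time
$t(y)-t(x)+t(x')$. Since $y$ is earliest, $x'=x$.
\end{proof}

\begin{theorem}\label{th:time}
On a path of length $L$ with integer data and the depot at any vertex, $C(t_0)$
and a solution attaining it can be computed in
$O(n)+L\cdot2^{O(\sqrt{\log L})}$ time, for any integer $t_0\ge0$. The case
$t_0=0$ solves GTSP-rd (time).
\end{theorem}

\begin{proof}
All states in $H$ are reachable, and they are removed in increasing
lexicographic order of $(S,a,b)$. We show by induction that a removed state $y$
is accepted if and only if it is a key state. By the induction hypothesis and
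Lemma~\ref{lem:succ}, the states accepted so far are exactly the key states that
precede $y$. The entry $X[a]$ is the least $b$ for which a state with backlog
$(a,b)$ has been accepted.

If $y$ is not efficient, it is dominated by an efficient state, by
Lemma~\ref{lem:basic}(a). It is then dominated by the earliest state with that
backlog, which is a key state preceding $y$. So the first test succeeds exactly
when $y$ is efficient. In that case, $X[a]>b$ holds exactly when $y$ is earliest
for its backlog. This completes the induction. The earliest state with backlog
$(1,1)$ is a key state, so the algorithm reaches it and, by
Lemma~\ref{lem:model}, returns $C(t_0)$.

To build $P$ and $Q$, scan each side from its extremity and keep the customers
released strictly later than all the farther ones, as in \cite{afs}. In $O(n)$
time this yields the sorted list of the at most $W$ drop times, with the values
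of $P$ and $Q$. Successors are then found by binary search. A segment tree over
$X$ supports updates and prefix minima in $O(\log W)$ time. If there are $K$ key
states, at most $3K+1$ states enter the heap. The algorithm thus runs in
$O(W+K\log(K+W))$ time, which is $\Oh(W)$ by Theorem~\ref{th:count}.

Predecessor pointers recover the moves. The customers are assigned to routes as
in Lemma~\ref{lem:model}, by one scan of each side.
\end{proof}

\subsection{Solution $O(n)+L^{1+o(1)}$ for GTSP-rd (distance)}

As observed in \cite{res,cf}, minimizing the distance amounts to leaving the
depot as late as possible. We find that moment by binary search.

\begin{theorem}\label{th:dist}
On a path of length $L$ with integer data and the depot at any vertex, GTSP-rd
(distance) can be solved in $O(n)+L\cdot2^{O(\sqrt{\log L})}$ time.
\end{theorem}

\begin{proof}
The instance is feasible if and only if $C(0)\le D$. Assume that it is, and let
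$d^*$ be the optimal distance. Postponing the routes of an optimal solution
until they run without idle time and end at $D$ shows that $C(D-d^*)\le D$.
Conversely, a solution contained in $[t_0,D]$ travels at most $D-t_0$. Therefore
$D-d^*$ is the largest integer $t_0\ge0$ with $C(t_0)\le D$, and the solution
computed for this $t_0$ is optimal.

The route lengths on each side can be taken distinct, so $d^*\le A^2+B^2\le W^2$.
Since $C$ is non-decreasing, a binary search on $[\max\{0,D-W^2\},D]$ finds
$D-d^*$ with $O(\log W)$ runs of Algorithm~\ref{alg}. The construction of $P,Q$
and the assignment of the customers are done only once.
\end{proof}

\subsection{Approximate solution for GTSP-rd (time) with rational data}
\label{sec:fptas}

Now let the edge lengths and release dates be arbitrary rational numbers, and
count rounding as an arithmetic operation. Let $C^*$ be the optimal completion
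time and let $T=\max_i r_i+2L$, so that $C^*\le T\le2C^*$. Rounding the distances
adds an error to every route, so we first reduce the number of routes.

\begin{lemma}\label{lem:few}
For $0<\eta\le1$, some solution has at most $5/\sqrt\eta$ routes and finishes by
time $C^*+2\eta T$.
\end{lemma}

\begin{proof}
Take an optimal solution whose route lengths decrease on each side. Group its
routes by side and by $\lfloor\text{length}/(\eta T)\rfloor$. The routes of a
group are consecutive on their side. If a side has $g$ groups, then
$\eta T\,g(g-1)/2\le T$. So there are at most
$2(1+\sqrt{2/\eta})\le5/\sqrt\eta$ groups in all.

Keep only the last route of each group, and extend it to serve the customers of
the whole group. Dispatch the kept routes in their original order, each as early
as possible but not before its original dispatch time. This is feasible.
Consider the last kept route that leaves at its original time $s$. The new
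completion time is $s$ plus the new lengths of this route and of the later ones.
A group whose routes all left at time $s$ or later contributes at most its
original total length. On each side, at most one other group contributes, and
its kept route has grown by less than $\eta T$. The completion time is therefore
at most $C^*+2\eta T$.
\end{proof}

\begin{theorem}\label{th:fptas}
On a path with rational data and the depot at any vertex, for $0<\eta\le1$, a
solution with completion time at most $(1+\eta)C^*$ can be computed in
$O(n)+\eta^{-3/2}\,2^{O(\sqrt{\log(2/\eta)})}$ time.
\end{theorem}

\begin{proof}
Put $\eta'=\eta/26$ and $\delta=(\eta')^{3/2}T$. Round every $\tau_i$ and $r_i$
up to a multiple of $\delta$. Merge the customers that now coincide, keeping the
latest release date. In units of $\delta$, this is an integer instance on a path
of length $O(\eta^{-3/2})$, which we solve by Theorem~\ref{th:time}. Its
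dispatch times are feasible for the original instance, where no route is longer.

After rounding, the solution that Lemma~\ref{lem:few} gives for $\eta'$ is
delayed by at most $\delta$ because of the release dates, and by at most
$2\delta$ for each route. So the optimum of the rounded instance is at most
\[
C^*+2\eta'T+\delta+10\delta/\sqrt{\eta'}\le C^*+13\eta'T\le(1+\eta)C^* .\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:end}

With integer data, both versions of the GTSP-rd on a path can be solved in time
almost linear in the length of the path, wherever the depot is and however large
the release dates are. For bounded edge lengths, the general case thus has the
same exponent as the case of a depot at an extremity. The algorithm uses only a
heap and a prefix-minimum structure; the parameters of Section~\ref{sec:count}
appear only in its analysis.

We do not know whether the factor $2^{O(\sqrt{\log L})}$ in
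Theorem~\ref{th:count} can be replaced by a power of $\log L$. We also leave
open whether the exponent $3/2$ in Theorem~\ref{th:fptas} can be lowered, and
how many states survive the same dominance rule when three or more paths meet at
the depot.

\end{document}
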